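# Short Proofs of Privacy, Feasibility, and Accuracy for Convex Programs with Private Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a convex program can disclose the coefficients of its linear constraints. Benvenuti, Bialy, Dennis, and Hale hide these coefficients by randomly increasing them. Their main result is that this method is differentially private and always yields a point satisfying the true constraints. We give a short proof of this result and of a corrected form of their accuracy bound. First, privacy follows from one comparison of scalar densities. Then, feasibility follows from one chain of inclusions. Next, accuracy follows from one convex combination, without duality or Hoffman's lemma. Two examples show that the original statements need corrections. Feasibility requires a fallback point for general sets of matrices, though not for boxes, and the Hoffman constant in the accuracy bound must in general be replaced by one that reflects the slack in the constraints.

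## I. Introduction

In resource allocation and control, the coefficients of a constraint $Ax\le b$ often encode confidential costs or hazards. A decision based on them should reveal little about $A$, and it must still obey the constraint. Muñoz Medina et al. [2] met both requirements when $b$ is sensitive and asked whether the same can be done for $A$.

Benvenuti et al. [1] addressed this question by adding bounded, non-negative noise to $A$. Their main result asserts differential privacy with guaranteed feasibility [1, Theorems 1 and 2], and it comes with a bound on the expected loss [1, Theorem 3]. Their proofs import four lemmas: the multivariate truncated Laplace mechanism, parallel composition, post-processing, and Hoffman's bound. They also use an identity between two feasible regions and an expansion of a matrix trace.

We treat all three theorems directly. The second and third are false as printed, so we cannot prove those exact statements. We prove corrected ones and show by example why the corrections are needed. Our contributions are:

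- We prove the privacy theorem of [1] in full, from the definition of privacy (Theorem 1).
- We prove guaranteed feasibility for the unmodified algorithm when the set of possible matrices is a box. A fallback, used only when that algorithm has no feasible point, extends the guarantee to every bounded set (Theorem 2).
- We prove the accuracy bound at every noise level, with the Hoffman constant replaced by the ratio of diameter to slack (Theorem 3). We recover the Hoffman form when the slack can absorb the noise (Theorem 4).
- We give counterexamples to the two printed statements (Section V).

### A. Related Work

Private linear programming with some constraint violation allowed is studied in [4], [5]. Tightening constraints with truncated noise and clipping them at public bounds is due to [2] for $b$ and to [1] for $A$. The scalar calculation in our privacy proof is that of Geng et al. [3]. Because adjacent matrices differ in one entry, it is all that is needed. The sequel [6] privatizes all the data of a linear program. Its accuracy analysis uses a Hoffman constant, a bound on dual variables, and a perturbation theorem for linear programs.

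Moving toward a strictly feasible point, as in Theorem 3, is a classical device from Robinson's error bound [8]. The closest recent work is by Deza, Badilla, and Dey [9, Theorem 1 and Proposition 2], outside the setting of privacy. They dominate a change in $A$ by a change in $b$, which is the step we use in Theorem 4. They also show that linear sensitivity bounds can fail without slack. Their argument uses linear programming duality and needs a linear objective and a small perturbation. Theorem 3 needs none of these.

### B. Notation

Inequalities and minima of vectors and matrices are entrywise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The rows of $A$ are $a_i$ and its entries are $a_{ij}$, and likewise for other matrices. A *box* is a set of matrices in which each entry ranges independently over an interval, possibly a single point.

## II. Background and Problem Formulation

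### A. Convex Optimization with Linear Constraints

Fix $b\in\mathbb R^m$ and a concave, $L$-Lipschitz function $g:\mathbb R^n\to\mathbb R$. For $B\in\mathbb R^{m\times n}$, put
$$F(B)=\{x\in\mathbb R^n: Bx\le b\},\qquad F_+(B)=\{x\ge0: Bx\le b\}.$$
The sensitive matrix $A$ belongs to a fixed set $\mathscr A$, and the problem of interest is
$$\text{maximize } g(x)\quad\text{over } x\in F_+(A). \tag{P}$$

**Assumption 1.** The set $\mathscr A$ is bounded, and its entrywise supremum $\bar A$ is public.

**Assumption 2.** For each $B\in\mathscr A$, the set $F_+(B)$ has an interior point.

**Assumption 3.** Some point $x_0$ lies in $F_+(B)$ for every $B\in\mathscr A$.

We fix $x_0$ in advance, independently of the input $A$.

**Remark 1.** In [1], Assumptions 2 and 3 are written with $F$. We include the sign constraints of (P), and this is necessary. The single constraint $x\le-1$ satisfies both printed assumptions although (P) is infeasible. Example 2 shows that the sign constraints are also needed separately in Assumption 2, which we use only for accuracy.

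### B. Differential Privacy

**Definition 1 (Adjacency).** Given $k>0$, two matrices in $\mathscr A$ are adjacent if they differ in at most one entry, by at most $k$, and have the same number of zero entries.

The last condition expresses the convention in [1] that the number of zeros is public. It forces adjacent matrices to have their zeros in the same positions.

**Definition 2 (Differential Privacy; [11]).** A randomized map $\mathscr M$ on $\mathscr A$ is $(\epsilon,\delta)$-differentially private if
$$\mathbb P[\mathscr M(A)\in T]\le e^\epsilon\,\mathbb P[\mathscr M(A')\in T]+\delta$$
for all adjacent $A,A'$ and all Borel sets $T$.

Throughout, $k>0$, $\epsilon>0$, and $\delta\in[0,\frac12)$ are arbitrary.

### C. Problem Statements

**Problem 1.** Show directly that the mechanism of [1] is private.

**Problem 2.** Show that it yields a point satisfying the constraints of (P).

**Problem 3.** Bound its expected loss using only (P), the public bounds, and the privacy parameters.

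## III. Private Linear Constraints

This section recalls the mechanism and solves Problems 1 and 2.

### A. Implementing Differential Privacy

Let $n_i$ be the number of non-zero entries of $a_i$, and set
$$\sigma=\frac k\epsilon,\qquad s_i=\sigma\log\Big(1+\frac{n_i(e^\epsilon-1)}{\delta}\Big). \tag{1}$$
Let $U$ have independent entries. If $a_{ij}=0$, then $u_{ij}=0$. Otherwise $u_{ij}$ has density
$$f_i(u)=\frac{e^{\min\{u,\,2s_i-u\}/\sigma}}{2\sigma(e^{s_i/\sigma}-1)},\qquad 0\le u\le 2s_i. \tag{2}$$
Thus $u_{ij}-s_i$ is a centered Laplace variable of scale $\sigma$, conditioned to lie in $[-s_i,s_i]$. When $\delta=0$, we take the limiting values $s_i=u_{ij}=+\infty$ for the non-zero entries.

The private matrix and private problem are
$$\tilde A=\min\{A+U,\bar A\}, \tag{3}$$
$$\text{maximize } g(x)\quad\text{over }x\in F_+(\tilde A). \tag{DP-P}$$

> **Algorithm 1**
> 1. Draw $U$ and form $\tilde A$ by (3).
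> 2. If $F_+(\tilde A)\neq\emptyset$, return a solution $\tilde x^*$ of (DP-P).
> 3. Otherwise, return $\tilde x^*=x_0$.

Steps 1 and 2 are the algorithm of [1], and Step 3 is the fallback. The solver may be any measurable rule that sees the input only through $\tilde A$.

### B. Characterizing Privacy and Feasibility

**Theorem 1 (Solution to Problem 1).** *Under Assumption 1, the matrix $\tilde A$ is $(\epsilon,\delta)$-differentially private. So is anything computed from it without further access to $A$, including $\tilde x^*$.*

*Proof.* See Appendix A. ∎

**Theorem 2 (Solution to Problem 2).** *Under Assumptions 1 and 3, the following hold for every draw of the noise.*

1. *Every feasible point of (DP-P), and every output of Algorithm 1, satisfies the constraints of (P).*
2. *If $\mathscr A$ is a box, or more generally if $F_+(\bar A)\ne\emptyset$, then (DP-P) is feasible and Step 3 is never used.*

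*Proof.* See Appendix B. ∎

**Remark 2.** The proof in [1] takes for granted that a feasible problem attains its maximum. This needs a hypothesis, since (P) itself could be unbounded. Compactness gives attainment when $F_+(A)$ is bounded. It is also enough that the solution set of (P) be non-empty and bounded. Indeed, a closed proper concave function with one non-empty bounded superlevel set has all its superlevel sets bounded [12, Corollary 8.7.1]. Applied to $g$ restricted to $F_+(A)$, this shows that $g$ attains its maximum on every non-empty closed subset of $F_+(A)$.

## IV. Solution Accuracy

This section solves Problem 3. Let $x^*$ solve (P), and define
$$\Delta=|g(x^*)-g(\tilde x^*)|,\qquad Z=\tilde A-A,\qquad \rho=\max_i\|z_i\|.$$
As in [1], let $\bar x$ be a point of largest norm in $F(A)$, and put
$$\xi=\begin{cases}\Big(\sum_{i=1}^m\big(2m\sigma^2n_i+n_i^2s_i^2\big)\Big)^{1/2}&\text{if }a_{ij}+2s_i<\bar a_{ij}\text{ for all }i,j,\\[1mm] \|\bar A-A\|_F&\text{otherwise.}\end{cases} \tag{4}$$
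The bound asserted in [1, Theorem 3] is
$$\mathbb E[\Delta]\le L\|\bar x\|\,H_{2,2}(A)\,\xi. \tag{5}$$
Here the Hoffman constant [7], [10] of a matrix $M$ is
$$H_{2,2}(M)=\max_J\ \frac1{\min\{\|M_J^Tv\|: v\ge0,\ \|v\|=1\}}, \tag{6}$$
where $J$ ranges over the non-empty sets of rows with $M_J(\mathbb R^n)+\mathbb R^J_+=\mathbb R^J$. It is finite and depends only on $M$.

Example 2 disproves (5), so we introduce a different constant. The following assumption is weaker than the existence of $\bar x$.

**Assumption 4.** The set $F_+(A)$ is bounded.

Let $D$ be the diameter of $F_+(A)$ and $R$ the largest norm of its points. Then $R\le\|\bar x\|$, where we read $\|\bar x\|=\infty$ if $F(A)$ is unbounded. By Assumption 2, there are $w\in F_+(A)$ and $\gamma>0$ such that
$$a_iw\le b_i-\gamma\quad\text{for every non-zero row }a_i. \tag{7}$$
Fix any such pair and set $\kappa=D/\gamma$. These quantities concern only the non-private problem, and the algorithm does not use them.

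**Theorem 3 (Solution to Problem 3).** *Under Assumptions 1–4, every draw of the noise satisfies $\Delta\le LR\kappa\rho$, and*
$$\mathbb E[\Delta]\le LR\,\kappa\,\xi .$$
*In particular, (5) holds with $\kappa$ in place of $H_{2,2}(A)$.*

*Proof.* See Appendix C. ∎

Since $\rho\le2\max_i s_i\sqrt{n_i}$, the theorem also bounds the loss on every run.

The next result is a supplement that recovers the Hoffman form. Let $M=A$ if $F(A)$ lies in the non-negative orthant. Otherwise let $M$ be $A$ with the rows of $-I$ appended.

**Theorem 4.** *Let Assumptions 1–4 hold, and suppose that $R\rho\le\gamma$ almost surely, as happens when $2Rs_i\sqrt{n_i}\le\gamma$ for all $i$. Then*
$$\mathbb E[\Delta]\le LR\,H_{2,2}(M)\,\xi.$$
*In particular, if $F(A)$ also lies in the non-negative orthant, then (5) holds as printed.*

*Proof.* See Appendix D. ∎

## V. Application to the Original Statements

We now apply the algorithm of [1] to two small problems to show that the changes above are needed.

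**Example 1 (Feasibility).** Let $b=(-3,2)^T$ and $\mathscr A=\{B_\alpha:1\le\alpha\le3\}$, where
$$B_\alpha=\begin{pmatrix}-\alpha&\alpha-4\\1&1\end{pmatrix},\qquad\text{so that}\qquad \bar A=\begin{pmatrix}-1&-1\\1&1\end{pmatrix}.$$
The point $(0.9,0.9)$ is strictly feasible for every $B_\alpha$, so Assumptions 1–3 hold. However, $\bar Ax\le b$ requires $3\le x_1+x_2\le2$.

Take $A=B_2$ and $k=1$. By (1), $s_1\ge k=1$. With probability at least $1/4$, both $u_{11}$ and $u_{12}$ are at least $1$. Then $\tilde A=\bar A$ and (DP-P) is infeasible, contrary to [1, Theorem 2]. The proof there passes from $\sup_{\mathscr A}(a_ix)\le b_i$ to $\bar a_ix\le b_i$. This is valid for boxes and $x\ge0$, but not in general.

The same reasoning applies whenever the matrices in $\mathscr A$ share their zero positions, since $\tilde A=\bar A$ has positive probability for large $k$. For such sets, the condition $F_+(\bar A)\ne\emptyset$ in Theorem 2 is therefore necessary as well as sufficient for the unmodified algorithm to be feasible at all parameter values.

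**Example 2 (Accuracy).** Let $g(x)=x_1$, so that $L=1$, and let
$$A=\begin{pmatrix}1&-1&1\\-1&1&1\\1&0&0\\-1&0&0\\0&0&-1\end{pmatrix},\qquad b=\begin{pmatrix}\tau\\ \tau\\1\\1\\1\end{pmatrix}.$$
Take $\epsilon=1$ and $\delta=0.1$, and write $s=s_1=s_2$. Then $s$ is proportional to $k$, and $s\ge3\sigma$. Choose $k$ with $s\le1/6$, and choose $\tau\in[0,s/2]$. Let $\mathscr A$ be the box obtained by increasing each non-zero entry of $A$ by any amount in $[0,3s]$.

For every $B\in\mathscr A$, the origin lies in $F_+(B)$, and $(0,0,-\frac12)$ is interior to $F(B)$. Hence the printed assumptions of [1] hold. If $\tau>0$, then $b>0$ and our Assumption 2 holds as well.

The set $F(A)$ is given by $|x_1-x_2|+x_3\le\tau$, $|x_1|\le1$, and $x_3\ge-1$. Thus $\|\bar x\|\le4$, and the optimal value $1$ is attained at $(1,1,0)$. The first expression in (4) is at most $(90\sigma^2+21s^2)^{1/2}\le\sqrt{31}\,s$, and the second equals $9s$. So $\xi\le9s$ in either case.

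No entry is clipped in (3), so $Z=U$. Adding the first two private constraints and dropping non-negative terms gives
$$(u_{11}+u_{21})\,\tilde x_1^*\le2\tau\le s.$$
By symmetry, $u_{11}+u_{21}\ge2s$ with probability $1/2$, and then $\tilde x_1^*\le1/2$. Therefore $\mathbb E[\Delta]\ge1/4$. Any constant $C$ for which $\mathbb E[\Delta]\le L\|\bar x\|C\xi$ must then satisfy
$$C\ge\frac1{144\,s}.$$

Letting $k\to0$ gives three conclusions.

- The matrix $A$ stays fixed, so (5) is false, and no constant depending only on $A$ can repair it.
- For $\tau=s/2$, we may take $w=0$ and $\gamma=\tau$. Since $D\le2$, we get $\kappa\le4/s$. On this family, $\kappa$ is within an absolute factor of the best possible constant.
- For $\tau=0$, all of (P) stays fixed. Under the printed form of Assumption 2, no finite constant depending only on (P) works.

## VI. Conclusion

We gave elementary proofs that random tightening of linear constraints is private, respects the original constraints, and incurs a loss at most proportional to the noise. We also identified the corrections that the statements in [1] require. The proof of Theorem 3 uses little beyond convexity of the feasible region and a point with slack, so it may be useful for nonlinear convex constraints too.

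## References

[1] A. Benvenuti, B. Bialy, M. Dennis, and M. Hale, "Guaranteed feasibility in differentially private linearly constrained convex optimization," arXiv:2409.08364, 2024.

[2] A. Muñoz Medina, U. Syed, S. Vassilvitskii, and E. Vitercik, "Private optimization without constraint violations," in *AISTATS*, 2021, pp. 2557–2565.

[3] Q. Geng, W. Ding, R. Guo, and S. Kumar, "Tight analysis of privacy and utility tradeoff in approximate differential privacy," in *AISTATS*, 2020, pp. 89–99.

[4] J. Hsu, A. Roth, T. Roughgarden, and J. Ullman, "Privately solving linear programs," in *ICALP*, 2014, pp. 612–624.

[5] A. Ene, H. L. Nguyen, T. D. Nguyen, and A. Vladu, "Solving linear programs with differential privacy," in *APPROX/RANDOM*, 2025.

[6] A. Benvenuti, B. Bialy, M. Dennis, and M. Hale, "Differentially private linear programming: Reduced sub-optimality and guaranteed constraint satisfaction," in *AAAI*, 2026; arXiv:2501.19315.

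[7] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, 1952.

[8] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, pp. 271–273, 1975.

[9] A. Deza, F. Badilla, and S. S. Dey, "Mixed-integer program sensitivity analysis via branch-and-bound trees," arXiv:2611.04415, 2026.

[10] J. Peña, J. Vera, and L. F. Zuluaga, "New characterizations of Hoffman constants for systems of linear constraints," arXiv:1905.02894.

[11] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, pp. 211–407, 2014.

[12] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

## Appendix

### A. Proof of Theorem 1

If $\delta=0$, adjacent inputs give the same $\tilde A$. Otherwise, let adjacent inputs have values $a\ne a'$ in position $(i,j)$, and put $h=a-a'$. The law of $U$ is the same for both inputs. Fix all randomness except $u=u_{ij}$. An event about the output then becomes $\{a+u\in T\}$ for one input and $\{a'+u\in T\}$ for the other, with the same Borel set $T\subseteq\mathbb R$.

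Let $E=\{u\in[0,2s_i]:u+h\notin[0,2s_i]\}$. Since $\log f_i$ is $1/\sigma$-Lipschitz on $[0,2s_i]$ and $|h|\le k$, we have $f_i(u)\le e^\epsilon f_i(u+h)$ off $E$. Integrating over the $u$ with $a+u=a'+(u+h)\in T$ gives
$$\mathbb P[a+u\in T]\le e^\epsilon\,\mathbb P[a'+u\in T]+\mathbb P[u\in E].$$
The set $E$ lies within distance $k$ of one end of $[0,2s_i]$. By the symmetry of (2), and then by (1),
$$\mathbb P[u\in E]\le\int_0^k\frac{e^{u/\sigma}\,du}{2\sigma(e^{s_i/\sigma}-1)}=\frac{e^\epsilon-1}{2(e^{s_i/\sigma}-1)}=\frac\delta{2n_i}\le\delta.$$
Averaging over the fixed randomness completes the proof. ∎

### B. Proof of Theorem 2

By (3), $A\le\tilde A\le\bar A$. Multiplication by $x\ge0$ preserves these inequalities, so
$$F_+(\bar A)\subseteq F_+(\tilde A)\subseteq F_+(A).$$
The second inclusion and $x_0\in F_+(A)$ give part 1. The first inclusion gives part 2 whenever $F_+(\bar A)\ne\emptyset$. If $\mathscr A$ is a box, then $\bar A$ is a limit of matrices in $\mathscr A$, so $x_0\in F_+(\bar A)$. ∎

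### C. Proof of Theorem 3

Put $t=R\rho/\gamma$. We must show that $\Delta\le LDt$. Since $\tilde x^*\in F_+(A)$, we have $\Delta=g(x^*)-g(\tilde x^*)\le LD$, so we may assume $t\le1$.

The point $y=(1-t)x^*+tw$ lies in $F_+(A)$. By (7), every non-zero row satisfies
$$\tilde a_iy=a_iy+z_iy\le b_i-t\gamma+\rho R=b_i,$$
and zero rows are not perturbed. Hence $y$ is feasible for (DP-P), and
$$\Delta\le g(x^*)-g(y)\le Lt\|x^*-w\|\le LDt=LR\kappa\rho.$$

Since $\rho\le\|Z\|_F$, it remains to show that
$$\mathbb E\|Z\|_F\le\xi. \tag{8}$$
The inequality $0\le Z\le\bar A-A$ handles the second case of (4), which includes $\delta=0$. For the first case, use $0\le Z\le U$. Conditioning a Laplace variable to lie in $[-s_i,s_i]$ keeps its mean at zero and cannot increase its second moment $2\sigma^2$. Therefore
$$\big(\mathbb E\|Z\|_F\big)^2\le\mathbb E\|U\|_F^2\le\sum_i n_i(2\sigma^2+s_i^2)\le\xi^2.\qquad∎$$

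### D. Proof of Theorem 4

Put $r_i=R\|z_i\|$ and $Q=\{y\ge0:Ay\le b-r\}$. The hypothesis and (7) give $w\in Q$. Each $y\in Q$ lies in $F_+(A)$, so $Zy\le r$. Thus $Q\subseteq F_+(\tilde A)$.

Write $Q=\{y:My\le c\}$, where $c$ is $b-r$, padded with zeros if $M\ne A$. The positive part of $Mx^*-c$ has norm at most $\|r\|=R\|Z\|_F$.

We now follow the standard projection proof of Hoffman's bound. Let $y$ be the point of $Q$ nearest to $x^*$. If $y=x^*$, then $\Delta=0$. Otherwise, the optimality conditions and Carathéodory's theorem give $x^*-y=M_J^Tv$, where $v\ge0$ and the rows in $J$ are linearly independent and active at $y$. Such a set $J$ is admissible in (6), so $\|v\|\le H_{2,2}(M)\|x^*-y\|$. Hence
$$\|x^*-y\|^2=v^T(Mx^*-c)_J\le H_{2,2}(M)\,\|x^*-y\|\,R\|Z\|_F.$$
It follows that $\Delta\le g(x^*)-g(y)\le LR\,H_{2,2}(M)\|Z\|_F$. Taking expectations and applying (8) gives the result. ∎
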